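Claude

*Autonomous unpublished manuscript*

Research Article

# A Hybrid Algorithm with Optimal Rate under Error Bounds for Common Solutions of Generalized Mixed Equilibrium, Variational Inequality and Fixed Point Problems

We study countably many generalized mixed equilibrium problems and variational inequalities with inverse-strongly monotone mappings, together with fixed point problems for nonexpansive mappings, in a real Hilbert space. We give a hybrid algorithm whose cuts come from short Halpern iterations. If a common solution exists, the algorithm converges strongly to the one nearest to the starting point. Suppose also that the individual problems satisfy a uniform Hölder error bound with exponent $\gamma_1$, and that the intersection of their solution sets satisfies one with exponent $\gamma_2$. Then the error after $n$ evaluations of each mapping is $O(n^{-\gamma_1\gamma_2/(2+2\gamma_1-2\gamma_1\gamma_2)})$, although the algorithm does not know the error bounds. In infinite dimensions, and for error bound constants at least $16$, no deterministic or randomized method based on evaluations improves our worst-case estimate by more than an absolute factor. We also treat more general moduli. As an application, for known error bounds with $\gamma_1\gamma_2<1$, we find the optimal exponent for the distance to the solution set.

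## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. We write $\operatorname{Fix}T$ for the fixed point set of $T:C\to C$, and call $T$ *nonexpansive* if it is $1$-Lipschitz. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\varphi$ with
$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is $\mathrm{GMEP}(F,\varphi,A)$. The case $A=0$, $\varphi=0$ is the equilibrium problem [1]. The case $F=0$, $\varphi=0$ is the variational inequality, with solution set $\mathrm{VI}(C,A)$.

Hybrid methods project a fixed point $x_0$ onto outer approximations of the solution set. They go back to Haugazeau [2] and were developed by Nakajo and Takahashi [3] and Takahashi et al. [4]. In 2011, Jitpeera et al. [5] considered, with $C_1=C$ and $x_1=x_0$, the scheme
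$$\begin{gathered}
t_n=T^{(F_1,\varphi_1)}_{r_n}(x_n-r_nAx_n),\qquad u_n=T^{(F_2,\varphi_2)}_{s_n}(x_n-s_nBx_n),\\
w_n=\xi_nP_C(u_n-\lambda_nDu_n)+(1-\xi_n)P_C(t_n-\mu_nEt_n),\\
y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iw_n,\\
C_{n+1}=\{z\in C_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}(\|x_0\|^2+2\langle w_n-x_0,z\rangle),\ \forall i\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{gathered}\tag{1.2}$$
where $T_r^{(F,\varphi)}$ is the resolvent of Lemma 2.1 below. Let $\Theta$ be the common solution set of the two problems (1.1), the two variational inequalities and the fixed point problems for $T_1,T_2,\dots$. Under conditions on the parameters, their Theorem 3.1 gives $x_n\to P_\Theta x_0$, with no rate. In 2026, Uba [6] proved strong convergence of a hybrid method for countably many equilibrium problems, variational inequalities and fixed point problems in Banach spaces.

Rates are usually studied under error bounds. Each of the problems above is a fixed point problem for a nonexpansive mapping $S_i$. Put $x^*=P_\Theta x_0$ and $R=\|x_0-x^*\|$, and suppose $R>0$. The standard Hölder assumptions, in scale-free form, are
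$$\frac{d(x,\operatorname{Fix}S_i)}R\le\kappa_1\Big(\frac{\|x-S_ix\|}R\Big)^{\gamma_1}\ \ \forall i,\qquad
\frac{d(x,\Theta)}R\le\kappa_2\Big(\sup_i\frac{d(x,\operatorname{Fix}S_i)}R\Big)^{\gamma_2},\tag{1.3}$$
for all $x\in C$ with $\|x-x^*\|\le2R$. Here $\kappa_1,\kappa_2\ge1$ and $\gamma_1,\gamma_2\in(0,1]$. We write $\gamma=\gamma_1\gamma_2$.

In 2015, Pang [7] proved the rate $O(n^{-1/2})$ for Haugazeau's method for linearly regular convex inequalities, and a lower bound in a model generalizing that method. His argument, applied under (1.3), gives the rate $O(n^{-\gamma/(4-2\gamma)})$; see Remark 3.3. In 2017, Borwein et al. [8] treated finitely many averaged mappings under bounds of the form (1.3). For $\gamma<1$ they obtained the rate $O(n^{-\gamma/(2-2\gamma)})$ towards an unspecified point of $\Theta$. More general moduli appear in [9, 10]. Recently, Barros et al. [11] obtained rates in norm for Halpern-type iterations that project onto a Hölder regular intersection of finitely many convex sets in $\mathbb R^d$.

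In this paper, we determine the best rate at which $x^*$ can be approximated. Work is counted in *rounds*. A round evaluates each $S_i$ once, just as a step of (1.2) uses all of its mappings. Our algorithm converges strongly in the setting of [5], and under (1.3) it satisfies
$$\|x_n-x^*\|=O\big(n^{-\gamma/(2+2\gamma_1-2\gamma)}\big).\tag{1.4}$$
This exponent exceeds $\gamma/(4-2\gamma)$ whenever $\gamma_1<1$. For $\gamma_1=\gamma_2=1$, the number of rounds for accuracy $\varepsilon$ falls from $O(\kappa_1^2\kappa_2^2R^2/\varepsilon^2)$ to $O(\kappa_1\kappa_2^2R^2/\varepsilon^2)$. The algorithm uses neither $R$ nor the parameters in (1.3), and the estimate does not depend on the number of problems.

We then prove a matching lower bound with two mappings, in infinite dimensions and for $\kappa_1,\kappa_2\ge16$. Thus the dependence on the regularity of the individual problems can be accelerated, while the dependence on the regularity of their intersection cannot. Section 4 uses the same cuts, with known parameters, to improve the exponent of [8] when $\gamma_1<1$.

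Our projection step is that of [2, 3], and we measure its progress as in [7]. Lemma 2.4 is the inequality behind Lieder's analysis [12] of Halpern's iteration [13]. Restarts of that iteration for one operator under a growth condition were studied by Park and Ryu [14]. The lower bound hides coordinates behind slightly shifted affine functions, as Nemirovski [15] did for nonsmooth minimization.

## 2. Preliminaries

We use the following standard facts [16]. If $Z$ is nonempty, closed and convex, then $u\in Z$ equals $P_Zx$ if and only if $\langle x-u,z-u\rangle\le0$ for all $z\in Z$. In that case
$$\|x-z\|^2\ge\|x-u\|^2+\|u-z\|^2,\quad\forall z\in Z.\tag{2.1}$$
A mapping $S$ is nonexpansive if and only if $G=I-S$ satisfies
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2.\tag{2.2}$$
For nonexpansive $S:C\to C$, the set $\operatorname{Fix}S$ is closed and convex. Moreover, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$ imply $Sv=v$ (demiclosedness).

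All bifunctions satisfy the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(u-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [17] and [5, Lemma 2.3]). *Let $F$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex and lower semicontinuous. Suppose that for all $x\in H$ and $r>0$ there is $y\in\operatorname{dom}\varphi$ such that*
$$F(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-x\rangle<\varphi(u)\tag{2.3}$$
*for all $u\in C$ outside a bounded set. Then exactly one point $u=T_r^{(F,\varphi)}x$ of $\operatorname{dom}\varphi$ satisfies*
$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C,$$
*and $T_r^{(F,\varphi)}$ is firmly nonexpansive.*

Condition (2.3) holds automatically. For $y\in\operatorname{dom}\varphi$, the function $F(y,\cdot)+\varphi$ has a continuous affine minorant. By (A2), $F(u,y)-\varphi(u)$ is therefore bounded above by a multiple of $1+\|u\|$, whereas $\langle y-u,u-x\rangle$ tends to $-\infty$ quadratically.

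If $A$ is $\alpha$-inverse-strongly monotone and $0<r\le2\alpha$, it follows from (2.2) that $T_r^{(F,\varphi)}(I-rA)$ is nonexpansive. By definition its fixed point set is $\mathrm{GMEP}(F,\varphi,A)$. For a variational inequality this mapping is $P_C(I-rA)$.

For the rest of this section, $\{S_i\}$ is a family of nonexpansive self-mappings of $C$ with $\Theta=\bigcap_i\operatorname{Fix}S_i\ne\emptyset$, and $x_0\in C\setminus\Theta$. The point $x^*$ and the number $R$ are as in the introduction.

**Definition 2.2.** For numbers $\sigma,\rho>0$, a point $x\in C$ is a *$(\sigma,\rho)$-solution* if for each $i$ there is $y_i\in C$ with $\|x-y_i\|\le\sigma$ and $\|y_i-S_iy_i\|\le\rho$.

Functions $\sigma,\rho$ on $(0,R]$ are *moduli* if $0<\rho(s)\le\sigma(s)\le s$ and both $\sigma(s)/s$ and $\rho(s)/s$ are nondecreasing. The problem is *regular* with these moduli if, for every $s\in(0,R]$, each $(\sigma(s),\rho(s))$-solution $x$ with $\|x-x^*\|\le R$ satisfies $d(x,\Theta)\le s$. We put
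$$\omega(s)=\sigma(s)\rho(s),\qquad \Lambda(s)=\frac{Rs}{\omega(s)}.$$

**Lemma 2.3.** *Assume (1.3), and put*
$$q=\frac{1+\gamma_1}{\gamma_1\gamma_2},\qquad \kappa=\kappa_1^{1/\gamma_1}\kappa_2^{\,q}.\tag{2.4}$$
*Then the problem is regular with moduli for which $\omega(s)=2^{-1-1/\gamma_1}\kappa^{-1}R^2(s/R)^q$.*

*Proof.* The functions
$$\sigma(s)=\frac R2\Big(\frac s{\kappa_2R}\Big)^{1/\gamma_2},\qquad\rho(s)=R\Big(\frac{\sigma(s)}{\kappa_1R}\Big)^{1/\gamma_1}$$
are moduli with the stated product. Let $x$ be a $(\sigma(s),\rho(s))$-solution with $\|x-x^*\|\le R$. The first bound in (1.3), applied at $y_i$, gives $d(x,\operatorname{Fix}S_i)\le2\sigma(s)$. The second then gives $d(x,\Theta)\le s$. □

**Lemma 2.4** (cf. [12]). *Let $S:C\to C$ be nonexpansive, $y_1=x\in C$, $y_{k+1}=(x+kSy_k)/(k+1)$ and $g_k=y_k-Sy_k$. Then*
$$k(x-y_k)=\sum_{j<k}jg_j,\qquad\langle g_k,x-y_k\rangle\ge\frac{k-1}2\|g_k\|^2.\tag{2.5}$$

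*Proof.* With $v_k=x-y_k$, we have $(k+1)v_{k+1}=k(v_k+g_k)$. This gives the identity in (2.5), and also
$$y_{k+1}-y_k=\frac{v_{k+1}}k-g_k=\frac{v_k-kg_k}{k+1}.$$
Hence (2.2) yields
$$\Big\langle g_{k+1},\frac{v_{k+1}}k-g_k\Big\rangle-\Big\langle g_k,\frac{v_k-kg_k}{k+1}\Big\rangle\ge\frac12\|g_{k+1}-g_k\|^2.$$
For $\varepsilon_k=\langle g_k,v_k\rangle-\frac{k-1}2\|g_k\|^2$, this rearranges to $\varepsilon_{k+1}/k\ge\varepsilon_k/(k+1)$. Since $\varepsilon_1=0$, every $\varepsilon_k$ is nonnegative. □

For $x\in C$, $\theta>0$ and an integer $K\ge1$, we define the procedure $\mathrm{Test}(x,\theta,K)$. It runs the iterations
$$y_{1,i}=x,\qquad y_{k+1,i}=\frac{x+kS_iy_{k,i}}{k+1}$$
side by side, evaluating all the $S_iy_{k,i}$ in its $k$th round. At the first $k\le K$ for which some $i$ satisfies $k\|y_{k,i}-S_iy_{k,i}\|^2>\theta$, it stops and returns, for one such $i$, the *cut*
$$W=\{z\in H:\|S_iy_{k,i}-z\|\le\|y_{k,i}-z\|\}.$$
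If there is no such $k$, it stops after $K$ rounds and we say that $x$ *passes*.

**Lemma 2.5.** (a) *If the test returns $W$ after $k$ rounds, then $\Theta\subset W$ and $d(x,W)^2>k\theta/4$.*

(b) *If $x$ passes, then it is a $(\sigma,\rho)$-solution for all numbers $\sigma,\rho>0$ with $\theta\le\sigma\rho$ and $\theta\le K\rho^2$.*

*Proof.* We omit the index $i$.

(a) Nonexpansiveness gives $\Theta\subset W$. Every $z\in W$ satisfies $\langle g_k,y_k-z\rangle\ge\frac12\|g_k\|^2$. Adding the inequality in (2.5) gives $\langle g_k,x-z\rangle\ge\frac k2\|g_k\|^2$. Thus $d(x,W)^2\ge k^2\|g_k\|^2/4>k\theta/4$.

(b) Take $k=\lceil\theta/\rho^2\rceil\le K$. Then $\|g_k\|\le\sqrt{\theta/k}\le\rho$, and (2.5) gives
$$\|x-y_k\|\le\frac1k\sum_{j<k}\sqrt{j\theta}\le\sqrt{(k-1)\theta}\le\frac\theta\rho\le\sigma.\qquad\square$$

## 3. Main Result

We first prove strong convergence and the rate, and then show that the rate cannot be improved. Variational inequalities are included as the case $F_j=0$, $\varphi_j=0$. We write
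$$Q(x)=\{z\in H:\langle x_0-x,z-x\rangle\le0\}.$$

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $j$ and $m$ in countable index sets, let $F_j$ satisfy (A1)–(A4), let $\varphi_j$ be proper, convex and lower semicontinuous, let $A_j:C\to H$ be $\alpha_j$-inverse-strongly monotone, let $0<r_j\le2\alpha_j$, and let $T_m:C\to C$ be nonexpansive. Assume that*
$$\Theta:=\bigcap_m\operatorname{Fix}T_m\cap\bigcap_j\mathrm{GMEP}(F_j,\varphi_j,A_j)\neq\emptyset,$$
*and let $\{S_i\}$ consist of all the mappings $T_m$ and $T^{(F_j,\varphi_j)}_{r_j}(I-r_jA_j)$.*

*Given $x_0\in C\setminus\Theta$, use the first round to choose $i$ with $\|x_0-S_ix_0\|\ge\frac12\sup_{i'}\|x_0-S_{i'}x_0\|$, and set $x=(x_0+S_ix_0)/2$. Then perform the following stage for $N=1,2,4,8,\dots$:*
$$\begin{aligned}
&\text{set }\delta=4\|x-x_0\|/N,\quad K=N,\quad\nu=0;\\
&\text{while }K\ge1\text{ and }\nu<N,\text{ run }\mathrm{Test}(x,K\delta^2,K):\\
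&\qquad\text{if }x\text{ passes, set }K\leftarrow K/2;\\
&\qquad\text{if }W\text{ is returned after }k\text{ rounds, set }x\leftarrow P_{C\cap Q(x)\cap W}\,x_0,\ \ \nu\leftarrow\nu+k.
\end{aligned}\tag{3.1}$$
*Let $x_n$ be the value of $x$ after $n$ rounds in all. Then:*

(i) *$\{x_n\}$ converges strongly to $x^*=P_\Theta x_0$.*

(ii) *If the problem is regular with moduli $\sigma,\rho$, then for every $s\in(0,R]$,*
$$\|x_n-x^*\|^2\le2Rs\quad\text{whenever}\quad n\ge2^{12}\Lambda(s)=\frac{2^{12}Rs}{\sigma(s)\rho(s)}.\tag{3.2}$$

The excluded case $x_0\in\Theta$ is detected in the first round.

*Proof.* We call $K$ the *level*, and write $R_N$ for the value of $\|x-x_0\|$ at the start of stage $N$. The proof has four steps.

*Step 1. The sequence is well defined, and every cut makes progress.*

The supremum in the first round lies in $(0,2R]$, so $i$ exists and $R_1>0$. For the first value of $x$,
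$$Q(x)=\{z:\|S_ix_0-z\|\le\|x_0-z\|\}\supset\Theta.$$
If $\Theta\subset Q(x)$, then $\Theta\subset C\cap Q(x)\cap W$. So the next point $x^+$ exists, and $\Theta\subset Q(x^+)$ by the characterization of the projection.

Put $\Delta(x)=R^2-\|x-x_0\|^2$. Since $x=P_{Q(x)}x_0$, we may apply (2.1) with $z=x^*$. Using also $R-\|x-x_0\|\le d(x,\Theta)$, we obtain
$$\|x-x^*\|^2\le\Delta(x)\le\min\{R^2,\ 2R\,d(x,\Theta)\}.\tag{3.3}$$
In particular, regularity applies to all iterates. Taking $z=x^+$ instead, and using Lemma 2.5(a), we see that a cut found in $k$ rounds at level $K$ gives
$$\Delta(x)-\Delta(x^+)\ge\|x^+-x\|^2>kK\delta^2/4.\tag{3.4}$$
Thus $\Delta(x_n)$ is nonincreasing and $R_1\le R_N\le R_{2N}\le R$.

In stage $N$, the tests that return cuts take at most $2N-1$ rounds in total, and so do the passed tests. Hence stage $N$ is complete by round $8N$.

*Step 2. We prove (i).*

If no test is passed in stage $N$, then at least $N$ rounds are spent on cuts at level $N$. By (3.4), $R_{2N}^2-R_N^2\ge N^2\delta^2/4=4R_N^2$. Therefore
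$$R_{2N}\ge2R_N\quad\text{if no test is passed in stage }N.\tag{3.5}$$
This can happen only finitely often. In every later stage, some iterate $v_N$ passes the test at level $N$. The first round of that test shows that
$$\|v_N-S_iv_N\|^2\le N\delta^2\le16R^2/N,\quad\forall i.$$
The bounded sequence $\{v_N\}$ has a weak cluster point $v$, and $v\in\Theta$ by demiclosedness. Hence $R\le\|v-x_0\|\le\lim_n\|x_n-x_0\|$. So $\Delta(x_n)\to0$, and (i) follows from (3.3).

*Step 3. Under regularity, with $\sigma_0=\sigma(R/2)$ and $\rho_0=\rho(R/2)$, we show that*
$$R_N\ge\psi(N):=\min\Big\{\frac R2,\ \frac{N\rho_0}8,\ \frac{\sqrt{N\sigma_0\rho_0}}8\Big\}.\tag{3.6}$$

An iterate with $\|x-x_0\|<R/2$ has $d(x,\Theta)>R/2$, so it is not a $(\sigma_0,\rho_0)$-solution. The same holds for $x_0$. Thus $\sup_i\|x_0-S_ix_0\|>\rho_0$, and $R_1>\rho_0/4\ge\psi(1)$.

Assume (3.6) for $N$. In proving it for $2N$ we may suppose that $R_{2N}<R/2$.

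- If $\delta>\rho_0$, then $R_{2N}\ge R_N>N\rho_0/4\ge\psi(2N)$.
- If $N\delta^2>\sigma_0\rho_0$, then $R_{2N}\ge R_N>\sqrt{N\sigma_0\rho_0}/4\ge\psi(2N)$.
- Otherwise, Lemma 2.5(b) shows that no test at level $N$ can be passed in this stage. Then (3.5) gives $R_{2N}\ge2\psi(N)\ge\psi(2N)$.

*Step 4. We prove (ii).*

By (3.3), we may assume $s\le R/2$. Write $\omega=\omega(s)$ and $\Lambda=\Lambda(s)\ge1$, and let $N$ be the power of two in $[256\Lambda,512\Lambda)$. Since $\omega(u)/u^2$ is nondecreasing,
$$N\sigma_0\rho_0\ge\frac{256Rs}{\omega}\cdot\frac{\omega R^2}{4s^2}\ge128R^2.$$
As $\sigma_0\le R/2$, we also get $N\rho_0\ge256R$. So $R_N\ge R/2$ by (3.6).

In stage $N$ we have $\delta\le4R/N\le\omega/(64s)\le\rho(s)$, and hence $\delta^2\le\omega$. Let $K^*$ be the largest power of two with $K^*\le N$ and $K^*\delta^2\le\omega$. We bound the contributions to $\nu$ of the levels $K\ge K^*$.

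At the start of the stage, $\Delta=R^2-R_N^2\le3R_N^2$. By (3.4), each round counted in $\nu$ at level $N$ lowers $\Delta$ by at least $4R_N^2/N$. This level therefore contributes at most $3N/4$.

Suppose that a level $K$ with $K^*\le K<N$ is reached. The current point $x$ has just passed the test at level $2K$, whose threshold is $\theta=2K\delta^2>\omega$. Put $u=s\sqrt{\theta/\omega}>s$. If $u\le R$, then $\omega(u)\ge\theta$ and $\rho(u)\ge\delta$, so Lemma 2.5(b) and regularity give $d(x,\Theta)\le u$. If $u>R$, the same inequality follows from (3.3). Thus $\Delta(x)\le2Ru$, and by (3.4) level $K$ contributes at most
$$\frac{2Ru}{\theta/8}=16\Lambda\sqrt{\omega/\theta}.$$

These thresholds $\theta$ exceed $\omega$ and form a geometric progression with ratio $2$. Consequently, as long as $K\ge K^*$,
$$\nu\le\frac{3N}4+\frac{16\Lambda}{1-2^{-1/2}}<\frac{3N}4+64\Lambda\le N.$$
The stage therefore continues until a test at level $K^*$ is passed. By Lemma 2.5(b), the point that passes is a $(\sigma(s),\rho(s))$-solution, so it satisfies $\Delta\le2Rs$. This happens by round $8N<2^{12}\Lambda$. Since $\Delta(x_n)$ is nonincreasing, (3.3) gives (3.2). □

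**Corollary 3.2.** *In Theorem 3.1, assume (1.3), and let $q,\kappa$ be as in (2.4). Then*
$$\|x_n-x^*\|\le182\,R\,(\kappa/n)^{1/(2q-2)},\quad\forall n\ge1.\tag{3.7}$$

*Proof.* By Lemma 2.3, $\Lambda(s)=2^{1+1/\gamma_1}\kappa(R/s)^{q-1}$. Put $s=2^{14}R(\kappa/n)^{1/(q-1)}$. If $s\le R$, then $n\ge2^{12}\Lambda(s)$ because $q-1\ge1/\gamma_1\ge1$, and (3.2) applies. If $s>R$, use $\|x_n-x^*\|\le R$. □

Since $1/(2q-2)=\gamma/(2+2\gamma_1-2\gamma)$, this proves (1.4).

**Remark 3.3.** (a) The proof is unchanged if $C\cap Q(x)\cap W$ is replaced by the intersection of $C$ with all cuts found so far, including the half-space of the first round. This is the shrinking form of [4].

(b) Part (i) needs only finitely many evaluations per round. Start with any $i$ such that $S_ix_0\ne x_0$, and use only $S_1,\dots,S_N$ in stage $N$. Steps 1 and 2 still apply, for each fixed $i$ and all large $N$. We do not claim (ii) for this variant.

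(c) The classical hybrid method cuts at $x_n$ itself. With an index of nearly largest residual, (1.3) and (3.3) give $\Delta(x_{n+1})\le\Delta(x_n)-c\,\Delta(x_n)^{2/\gamma}$ for some $c>0$. This is the argument of [7], and it yields the exponent $\gamma/(4-2\gamma)$. For $\gamma_1=\gamma_2=1/2$ that exponent is $1/14$, while ours is $1/10$.

**Example 3.4.** Scheme (1.2) can actually be slower than (3.1). Let $H=C=\mathbb R^2$, identified with $\mathbb C$, and let $x_0=1$. Let $T_i=I$, and let $F_1,F_2,\varphi_1,\varphi_2,A,B$ vanish. For $0<\beta<\pi$, take the $\frac12$-inverse-strongly monotone mappings $Dx=(1-e^{\mathrm i\beta})x$ and $Ex=(1-e^{-\mathrm i\beta})x$. Choose $\lambda_n=\mu_n=\xi_n=1/2$ and any $\alpha_{n,i}\in[0,1]$.

Here $\Theta=\{0\}$. The mappings $I-D/2$ and $I-E/2$ satisfy (1.3) with $\gamma_1=\gamma_2=\kappa_2=1$ and $\kappa_1=1/\sin(\beta/2)$. In (1.2) we have $w_n=(1-\kappa_1^{-2})x_n$.

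Suppose that $x_n\in[0,1]$ and that $C_n$ contains $0$ and is symmetric about the real axis. Then $C_{n+1}$ has the same two properties. It also contains $w_n$, because $w_n\in[0,x_n]$ and
$$\alpha^2(1-w_n)^2\le\alpha(1-2w_n+2w_n^2),\quad\forall\alpha\in[0,1].$$
Hence $x_{n+1}\in[w_n,1]$, and by induction $x_{n+1}\ge(1-\kappa_1^{-2})^n$. So (1.2) needs at least $\kappa_1^2/2$ steps to halve the error, whereas (3.1) needs $O(\kappa_1)$ rounds.

We turn to lower bounds. A *method* is told $x_0$, $R$ and the error bounds. In each round it selects finitely many points, as measurable functions of a random seed and the earlier answers, and receives the values of the mappings at these points. After $n$ rounds it outputs a point $\bar x$, chosen in the same way. No span condition is imposed.

Let $H=C=\ell^2\times\mathbb R\times\mathbb R$, with points $x=(z,t,\tau)$, and let $\{e_l\}$ be the standard basis of $\ell^2$. Fix $a\in(0,1]$, $c>0$, an integer $M\ge1$ and indices $l_1<\dots<l_M$. For $1\le j\le M$ define
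$$\begin{gathered}
c_j=c-\frac{(j-1)c}{2M},\qquad\xi_j(x)=c_j+at-z_{l_j},\\
m_0=0,\qquad m_j=\max\{m_{j-1},\xi_j\},\qquad w_j=m_j-m_{j-1}.
\end{gathered}$$
With the closed convex cone $L=\{x:t\le0,\ z_l\ge at\ \text{for all }l\}$, put
$$Gx=\Big(-\sum_{j=1}^Mw_j(x)e_{l_j},\ a\,m_M(x),\ 0\Big),\qquad Sx=\tfrac12(x-Gx+P_Lx).\tag{3.8}$$

**Lemma 3.5.** (a) *$S$ is nonexpansive and $\operatorname{Fix}S=\{x\in L:m_M(x)=0\}$. With $\zeta=\|x-Sx\|$,*
$$d(x,\operatorname{Fix}S)\le2\zeta+\min\{2\zeta/a^2,\ c/a\},\quad\forall x\in H.\tag{3.9}$$

(b) *Consider a method with $n\le M/2$ rounds, all of whose information other than the values of $S$ is independent of $l_1,\dots,l_M$. These indices can be chosen so that, with probability at least $9/10$, its output $\bar x=(\bar z,\bar t,\bar\tau)$ satisfies*
$$\sum_j(c_j-\bar z_{l_j})_+^2\ge Mc^2/32.\tag{3.10}$$

*Proof.* (a) We have $w_j\ge0$, $m_j\ge\xi_j$ and $w_j(m_j-\xi_j)=0$. Mark the values at a second point $x'$ by primes. Then
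$$(w_j-w_j')\big[(\xi_j-\xi_j')-(m_j-m_j')\big]=w_j(m_j'-\xi_j')+w_j'(m_j-\xi_j)\ge0.$$
Since $m_j=w_1+\dots+w_j$, it follows that
$$\begin{aligned}\langle Gx-Gx',x-x'\rangle&=\sum_j(w_j-w_j')(\xi_j-\xi_j')\ge\sum_j(w_j-w_j')(m_j-m_j')\\&=\tfrac12\sum_j(w_j-w_j')^2+\tfrac12(m_M-m_M')^2\ge\tfrac12\|Gx-Gx'\|^2.\end{aligned}$$
By (2.2), $I-G$ is nonexpansive, and hence so is $S$.

The cone $L$ is mapped into itself by adding $(e_l,0,0)$, $(0,-1,0)$ or $(0,0,\pm1)$. So $x-P_Lx$ has nonpositive $z$-coordinates, a nonnegative $t$-coordinate and zero $\tau$-coordinate. The vector $Gx$ has the same signs, and therefore
$$2\zeta=\|Gx+x-P_Lx\|\ge\max\{a\,m_M(x),\ d(x,L)\}.$$
Conversely, $x\in L$ and $m_M(x)=0$ give $Sx=x$. This identifies $\operatorname{Fix}S$.

For $x'=P_Lx$, the signs above give $m_M(x')\le m_M(x)$, and $x'\in L$ gives $m_M(x')\le c$. The point $x'-(0,m_M(x')/a,0)$ is fixed by $S$, which proves (3.9).

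(b) Let $S^{[k]}$ be defined by (3.8) using only $\xi_1,\dots,\xi_k$, and put $\eta=c/(4M)$. If $|z_{l_j}|\le\eta$ for all $j\ge k$, then $\xi_j-\xi_k\le-c/(2M)+2\eta=0$ for $j>k$. Thus
$$|z_{l_j}|\le\eta\ \text{ for all }j\ge k\quad\Longrightarrow\quad Sx=S^{[k]}x.\tag{3.11}$$

Regard the output as the only point of round $n+1$. Consider the simulated run in which round $k\le n$ is answered with $S^{[k]}$. We choose the indices successively. Once $l_1,\dots,l_{k-1}$ are fixed, the random points of rounds $1,\dots,\min\{k,n+1\}$ are determined. There are finitely many, so the maximum of $|z_l|$ over them tends to $0$ almost surely as $l\to\infty$. Choose $l_k$, larger than the earlier indices, so that this maximum exceeds $\eta$ at $l=l_k$ with probability at most $1/(10M)$.

With probability at least $9/10$, every point of every round $k$ then satisfies $|z_{l_j}|\le\eta$ for all $j\ge k$. On this event, (3.11) shows by induction that the true and simulated runs agree. For each of the at least $M/2$ indices $j>n$, we then have $c_j-\bar z_{l_j}\ge c/2-c/4$. This gives (3.10). □

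**Theorem 3.6.** *Fix $R>0$ and a deterministic or randomized method with $n$ rounds on $H=C=\ell^2\times\mathbb R^2$.*

(i) *Let $\sigma,\rho$ be moduli with $\sigma(R)\le R/20$, let $s\in(0,R]$, and suppose that $n\le\Lambda(s)/1600$. There is a problem with two nonexpansive mappings and $d(x_0,\Theta)=R$, regular with these moduli, on which*
$$\|\bar x-x^*\|\ge\sqrt{Rs}/16$$
*with probability at least $9/10$.*

(ii) *Let $\kappa_1,\kappa_2\ge16$, $\gamma_1,\gamma_2\in(0,1]$ and $n\ge\kappa$. There is a problem with two nonexpansive mappings and $d(x_0,\Theta)=R$, satisfying (1.3), on which*
$$\|\bar x-x^*\|\ge2^{-9}R\,(\kappa/n)^{1/(2q-2)}$$
*with probability at least $9/10$.*

*Proof. Step 1. The construction.* Let $a,b\in(0,1]$ and $0<h\le R/2$. Put
$$c=abh,\qquad M=\Big\lfloor\frac R{2a^2b^2h}\Big\rfloor\ge\frac R{4a^2b^2h}.$$
Let $S_1$ be the mapping (3.8), and let $S_2$ be the projection onto $L'=\{x\in L:b\tau\le t\}$. Since $\sum_jc_j^2\le Mc^2\le R^2/4$, the number $R'=(R^2-\sum_jc_j^2)^{1/2}$ is at least $R/2$. Set $x_0=(0,0,R')$. Neither $x_0$ nor $S_2$ depends on the indices $l_j$.

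The point $p=(\sum_jc_je_{l_j},0,0)$ lies in $\Theta$, and $\|x_0-p\|=R$. Every $x\in\Theta$ satisfies $t\le0$, $\tau\le t/b$ and $c_j-z_{l_j}\le-at$. Since $ab\sum_jc_j\le R/2\le R'$,
$$\langle x_0-p,x-p\rangle=R'\tau+\sum_jc_j(c_j-z_{l_j})\le t\Big(\frac{R'}b-a\sum_jc_j\Big)\le0.$$
Thus $x^*=p$. By Lemma 3.5(b), suitable indices give, with probability at least $9/10$,
$$\|\bar x-x^*\|^2\ge\frac{Rh}{128},\quad\text{provided that}\quad n\le\frac R{8a^2b^2h}.\tag{3.12}$$

*Step 2. Regularity of the intersection.* With $\mu=\max_id(x,\operatorname{Fix}S_i)$, we claim that
$$d(x,\Theta)\le\min\{4\mu/b,\ \ d(x,\operatorname{Fix}S_2)+\sqrt2\,h\}.\tag{3.13}$$
The point $x'=P_{\operatorname{Fix}S_1}x$ is within $2\mu$ of $L'$, so $b\tau'-t'\le2\sqrt2\mu$. Lowering $\tau'$ by $(b\tau'-t')_+/b$ gives a point of $\Theta$. This proves the first bound, as $1+2\sqrt2/b\le4/b$. The second holds because $P_{L'}x-(0,bh,h)\in\Theta$.

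*Step 3. Proof of (i).* Choose $a^2=\rho(s)/\sigma(s)$, $b=20\sigma(s)/s$ and $h=s/2$. Let $x$ be a $(\sigma(u),\rho(u))$-solution. If $u\le s$, then (3.9) gives
$$\mu\le\sigma(u)+\frac{4\rho(u)}{a^2}\le\frac{5\sigma(s)u}s=\frac{bu}4.$$
If $u>s$, then $d(x,\operatorname{Fix}S_2)\le2\sigma(u)\le u/10$ and $\sqrt2h\le u/\sqrt2$. In both cases (3.13) gives $d(x,\Theta)\le u$, so the problem is regular. Finally, $R/(8a^2b^2h)=\Lambda(s)/1600$, and (3.12) proves (i).

*Step 4. Proof of (ii).* By scaling, assume $R=1$. For $h\le1/2$, define $a,b\in(0,1]$ by
$$b^{\gamma_2}=\frac8{\kappa_2}h^{1-\gamma_2},\qquad a^{2\gamma_1}=\frac4{\kappa_1}(bh)^{1-\gamma_1}.\tag{3.14}$$
When $\|x-x^*\|\le2$, we have $\zeta\le4$ and $\mu\le2$. Bounding each minimum in (3.9) and (3.13) by a weighted geometric mean, we get
$$\begin{aligned}
d(x,\operatorname{Fix}S_1)&\le8\zeta^{\gamma_1}+2(\zeta/a^2)^{\gamma_1}(bh)^{1-\gamma_1}=(8+\kappa_1/2)\zeta^{\gamma_1}\le\kappa_1\zeta^{\gamma_1},\\
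d(x,\Theta)&\le2\mu^{\gamma_2}+4(\mu/b)^{\gamma_2}h^{1-\gamma_2}=(2+\kappa_2/2)\mu^{\gamma_2}\le\kappa_2\mu^{\gamma_2}.
\end{aligned}$$
Also $d(x,\operatorname{Fix}S_2)=\|x-S_2x\|\le4\|x-S_2x\|^{\gamma_1}$. Hence (1.3) holds.

From (3.14),
$$\frac1{a^2b^2}=4^{-1/\gamma_1}8^{-q}\kappa\,h^{2-q}.\tag{3.15}$$
As $1/\gamma_1\le q-1$ and $q+1\le3(q-1)$, this gives $1/(8a^2b^2h)\ge\kappa(2^{11}h)^{1-q}$. Now apply (3.12) with $h=2^{-11}(\kappa/n)^{1/(q-1)}$. □

The two mappings may be taken as $T_1,T_2$ in Theorem 3.1 or in [5]. They may also be read as two variational inequalities on $H$, with the $\frac12$-inverse-strongly monotone mappings $I-S_1$ and $I-S_2$.

Part (ii) matches (3.7) up to an absolute factor. For general moduli we have the following.

**Corollary 3.7.** *Let $\sigma,\rho$ be moduli with $\sigma(R)\le R/20$, and put*
$$s_n=\inf\big(\{s\in(0,R]:\Lambda(s)\le n\}\cup\{R\}\big).$$
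*On every problem of Theorem 3.1 that is regular with these moduli, $\|x_n-x^*\|\le91\sqrt{Rs_n}$. Every method with $n$ rounds has error at least $\sqrt{Rs_n}/720$, with probability at least $9/10$, on some such problem in $\ell^2\times\mathbb R^2$.*

*Proof.* The function $s\Lambda(s)$ is nonincreasing and at least $R$, so $s_n>0$. If $2^{12}s_n<s\le R$, then $2^{12}\Lambda(s)\le\Lambda(2^{-12}s)\le n$. By (3.2), $\|x_n-x^*\|^2\le2^{13}Rs_n$, and this is trivial if $2^{12}s_n\ge R$. For $s=s_n/45^2$, we have $\Lambda(s)\ge1600\Lambda(1600s)>1600n$, so Theorem 3.6(i) applies. □

## 4. Some Applications

### 4.1. Feasibility Problem

The distance to $\Theta$ can decrease faster than the distance to $x^*$. When the error bounds are known, one point can attain the optimal exponent for both.

**Theorem 4.1.** *In the setting of Theorem 3.1, assume (1.3) with $\gamma_1\gamma_2<1$, so that $q>2$. Suppose that $R$ and the parameters in (1.3) are known. Starting from $x_n$, a further $n$ rounds give a point $\hat x_n$ with*
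$$\|\hat x_n-x^*\|\le\|x_n-x^*\|,\qquad d(\hat x_n,\Theta)\le c_+R\,(\kappa/n)^{1/(q-2)}.\tag{4.1}$$
*Conversely, let $\kappa_1,\kappa_2\ge16$ and $n\ge\kappa$. For every method with $n$ rounds, some problem with two nonexpansive mappings on $\ell^2\times\mathbb R^2$ satisfies (1.3) and gives*
$$d(\bar x,\Theta)\ge c_-R\,(\kappa/n)^{1/(q-2)}$$
*with probability at least $9/10$. The constants $c_\pm>0$ depend only on $\gamma_1$ and $\gamma_2$.*

*Proof.* Use the moduli of Lemma 2.3 and start with $v=x_n$. For $u=R/2,R/4,\dots$ in turn, repeat $\mathrm{Test}(v,\omega(u),\lceil\sigma(u)/\rho(u)\rceil)$ until $v$ passes. After each cut $W$, replace $v$ by $P_{C\cap W}v$.

By (2.1) and Lemma 2.5(a), a cut found in $k$ rounds lowers $\|v-p\|^2$ by at least $k\omega(u)/4$ for every $p\in\Theta$. This gives the first inequality in (4.1). By Lemma 2.5(b), scale $u$ ends with $d(v,\Theta)\le u$. It starts with $d(v,\Theta)\le2u$, so its number of rounds is at most
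$$\frac{16u^2}{\omega(u)}+\frac{2\sigma(u)}{\rho(u)}\le\frac{18u^2}{\omega(u)}=18\cdot2^{1+1/\gamma_1}\kappa\,(R/u)^{q-2}.$$
Summing this geometric progression proves the second inequality in (4.1).

For the converse, let $R=1$ and $h\le1/2$, and choose $a,b$ by (3.14). Let $S_1$ be (3.8) with $c=abh$ and $M=\lfloor(ab)^{-2}\rfloor$, so that $h^2/2\le Mc^2\le h^2$. Let $S_2$ be the projection onto $\{x\in L:t=0\}$. Then
$$\Theta=\{(z,0,\tau):z_l\ge0\ \text{for all }l,\ \ z_{l_j}\ge c_j\ \text{for all }j\}.$$
The point $x_0=(0,(1-\sum_jc_j^2)^{1/2},0)$ is at distance $1$ from $\Theta$ and does not depend on the indices.

Let $x'$ and $x''$ be the projections of a point $x$ onto $\operatorname{Fix}S_1$ and $\operatorname{Fix}S_2$. Since $c_j\le z'_{l_j}+a|t'|$ and $t''=0$,
$$d(x'',\Theta)=\Big(\sum_j(c_j-z''_{l_j})_+^2\Big)^{1/2}\le\|z'-z''\|+a\sqrt M\,|t'-t''|\le\frac{2\sqrt2\,\mu}b.$$
Also $d(x'',\Theta)\le c\sqrt M\le h$. Hence (3.13) holds, and Step 4 of the proof of Theorem 3.6 gives (1.3).

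If $n\le1/(4a^2b^2)$, Lemma 3.5(b) provides indices for which $d(\bar x,\Theta)\ge h/8$ with probability at least $9/10$. By (3.15), this condition holds for $h=8c_-(\kappa/n)^{1/(q-2)}$ with $c_-\le1/16$ small enough in terms of $\gamma_1,\gamma_2$. □

The exponent in (4.1) is $\gamma/(1+\gamma_1-2\gamma)$. It exceeds the exponent $\gamma/(2-2\gamma)$ of [8, Theorem 3.3] whenever $\gamma_1<1$.

### 4.2. Complementarity and Minimization Problems

Let $C$ be a closed convex cone. The *complementarity problem* for $A$ asks for $x\in C$ such that $\langle Ax,x\rangle=0$ and $\langle Ax,y\rangle\ge0$ for all $y\in C$.

**Corollary 4.2.** *Take countably many $\alpha_j$-inverse-strongly monotone mappings $A_j:C\to H$ and convex functions $f_m:H\to\mathbb R$ with $(1/\beta_m)$-Lipschitz gradients. Let $\Theta\neq\emptyset$ be the set of points that solve all the complementarity problems and minimize every $f_m$ on $C$. For $x_0\in C\setminus\Theta$, apply (3.1) to the mappings $P_C(I-\alpha_jA_j)$ and $P_C(I-\beta_m\nabla f_m)$. Then $x_n\to P_\Theta x_0$.*

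*If $H=\mathbb R^d$, the families are finite and $C,A_j,f_m$ are semialgebraic, then (1.3), and hence (3.7), holds for some parameters.*

*Proof.* On a cone, the complementarity problem for $A_j$ has solution set $\mathrm{VI}(C,A_j)$. The minimizers of $f_m$ on $C$ form $\mathrm{VI}(C,\nabla f_m)$, and $\nabla f_m$ is $\beta_m$-inverse-strongly monotone by the Baillon–Haddad theorem [16]. So Theorem 3.1 applies.

In the semialgebraic case, each of the finitely many bounds in (1.3) compares two continuous semialgebraic functions with the same zeros on a compact semialgebraic set. By the Łojasiewicz inequality [8, Fact 2.9], the first is at most a constant times a positive power of the second. Taking the smallest exponents and enlarging the constants gives (1.3). □
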